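# A SHORT PROOF OF PRIMAL-DUAL PATH CONVERGENCE FOR GENERALIZED NASH EQUILIBRIUM PROBLEMS IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of the convergence theorem of [M. Hintermüller, T. Surowiec, and A. Kämmler, *SIAM J. Optim.*, 25 (2015), pp. 1826–1856] for penalized, jointly convex games with a linear state equation and bounded control sets in reflexive spaces. The theorem says that, under a Slater-type condition, primal-dual paths are bounded and converge weakly along subsequences (weak-∗ for the state multiplier) to solutions of the first-order system for variational equilibria. The costs are convex with weakly continuous derivatives, the state costs are completely continuous, and the dual ball of the constraint space is weak-∗ sequentially compact. All conclusions are read off from one inequality for the Nikaido–Isoda function, in which the product of multiplier and state has canceled. Compactness of the control-to-state map, an interior point of the constraint set, and subdifferential calculus are not needed.

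**Key words.** generalized Nash equilibrium problem, variational equilibrium, Nikaido–Isoda function, state constraints, penalty method, path-following

**AMS subject classifications.** 49J, 49M, 90C, 91A

## 1. Introduction

When several agents control one physical system and share a constraint on its state, their problems form a generalized Nash equilibrium problem (GNEP). If the system is a partial differential equation, the multiplier of that constraint is often only a measure. Numerical methods therefore replace the constraint by a penalty with weight $\gamma$ and let $\gamma\to\infty$. Hintermüller, Surowiec, and Kämmler [7] justified this procedure for an abstract class of games. Their main convergence result, [7, Theorem 4.4], together with the bound in [7, Lemma 4.3], is the subject of this note.

The difficulty is that the states $y^\gamma$ and the multipliers $\mu^\gamma$ are a priori only weakly convergent, while the optimality conditions contain the product $\langle\mu^\gamma,y^\gamma\rangle$. In [7], this product is controlled by compactness of the control-to-state map. The multiplier bound, feasibility, the two normal cone relations, and the equilibrium property each receive their own argument.

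In the later literature, the closest work is that of Kanzow, Karl, Steck, and Wachsmuth [8] on an augmented Lagrangian method. It relies on weak lower semicontinuity of the Nikaido–Isoda function, and so do we. Weak-∗ convergence of augmented Lagrangian multipliers is treated in [9] within a theory of pseudomonotone quasi-variational inequalities, and asymptotic KKT conditions are studied in [1]. These methods use quadratic penalties in an auxiliary Hilbert space, whereas [7] allows a general convex penalty. Stochastic versions of the penalty approach appear in [5, 6], and penalization of abstract equilibrium problems goes back at least to [11].

Our proof keeps the multiplier inside the Nikaido–Isoda inequality. The product $\langle\mu^\gamma,y^\gamma\rangle$ occurs with one sign in the stationarity condition for the controls and with the opposite sign in the gradient inequality for the penalty. Adding the two gives inequality (7) below, in which the multiplier is paired with test points only. This inequality bounds the multiplier, forces feasibility, and survives weak limits. Three substitutions in its limit then finish the proof.

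The ingredients are classical. The cancellation is the skew symmetry of the Lagrangian coupling [13], recently used for monotone games in [15]. Passing to the limit against fixed test points is Minty's device [10]. Bounding multipliers by testing on a ball is standard under this constraint qualification; cf. [16]. Our contribution is to combine these in one inequality for games that need not be monotone.

The note is organized as follows. Section 2 fixes the setting. Section 3 recalls variational equilibria and restates their first-order system. For completeness, it also proves existence by the argument of Nikaidô and Isoda [12], for which no novelty is claimed. Section 4 contains the convergence proof, which is independent of the existence theorem, and a comparison with [7].

## 2. Preliminary results

### 2.1. Setting

All spaces are real. We write $u=(u_i,u_{-i})$ to single out the strategy of player $i\in\{1,\dots,N\}$. Given $u_{-i}$, this player solves

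$$
(\mathrm P_i)\qquad \min_{u_i,\,y}\ J_i^1(y)+J_i^2(u_i)\quad\text{s.t.}\quad Ay=B(u_i,u_{-i}),\quad u_i\in U^i_{\rm ad},\quad y\in K .
$$

The game is denoted by (P). We set $U:=\prod_iU_i$, $U_{\rm ad}:=\prod_iU^i_{\rm ad}$, $S:=A^{-1}B$, and

$$
\mathcal J_i(u):=J_i^1(Su)+J_i^2(u_i),\qquad C:=\{u\in U_{\rm ad}\mid Su\in K\}.
$$

The following hypotheses are in force throughout.

*Assumption 2.1.*

1. $U_i$, $Y$, $W$ are reflexive Banach spaces, and $Y$ embeds continuously into a Banach space $X$.
2. Every bounded sequence in $X^*$ has a weak-∗ convergent subsequence.
3. $A\in\mathcal L(Y,W)$ is an isomorphism, and $Bu=\sum_iB_iu_i$ with $B_i\in\mathcal L(U_i,W)$.
4. $K\subset X$ is closed and convex, each $U^i_{\rm ad}\subset U_i$ is bounded, closed, and convex, and $C\ne\emptyset$.
5. $J_i^2:U_i\to\mathbb R$ is convex and continuous. $J_i^1:Y\to\mathbb R$ is convex and completely continuous, i.e., $y^n\rightharpoonup y$ implies $J_i^1(y^n)\to J_i^1(y)$.

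These are among the hypotheses of [7, Assumption 2.1]; concerning item 2, see Remark 4.5. Elements of $X^*$ act on $Y$ by restriction. For a convex set $D$, the normal cone $\mathcal N_D(x)$ consists of the functionals $\xi$ with $\langle\xi,z-x\rangle\le0$ for all $z\in D$, and it is empty if $x\notin D$.

### 2.2. The Nikaido–Isoda function

Define

$$
\begin{aligned}
\Psi(u,v)&:=\sum_{i=1}^N\big[\mathcal J_i(u)-\mathcal J_i(v_i,u_{-i})\big]\\
&\phantom{:}=\sum_{i=1}^N\big[J_i^1(Su)-J_i^1(S(v_i,u_{-i}))+J_i^2(u_i)-J_i^2(v_i)\big].
\end{aligned}\tag{1}
$$

Clearly $\Psi(u,u)=0$, and $\Psi(u,\cdot)$ is concave. The function $\Psi(\cdot,v)$ is norm continuous. It is also *weakly sequentially lower semicontinuous*, because the $J_i^1$ terms in (1) are weakly sequentially continuous and each $J_i^2$ is convex and continuous.

## 3. Variational equilibria

### 3.1. Definition and existence

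DEFINITION 3.1. *A* variational equilibrium *of* (P) *is a point $u\in C$ such that $\Psi(u,v)\le0$ for all $v\in C$.*

Since $\Psi(u,u)=0$, this agrees with [7, Definition 3.1]; the concept originates in [14]. Taking $v=(v_i,u_{-i})\in C$ shows that such a point is a Nash equilibrium of (P).

The next statement is a case of Fan's inequality [4], and its proof follows [12]. We use two textbook results. By Brouwer's theorem, a continuous self-map of a polytope has a fixed point. By the Eberlein–Šmulian theorem [2], a weakly sequentially compact subset of a Banach space is weakly compact.

THEOREM 3.2 (existence). *Let $D\subset U$ be nonempty, bounded, closed, and convex, and let $\varphi:U\to\mathbb R$ be convex and continuous. Then some $u\in D$ satisfies*

$$
f(u,v):=\Psi(u,v)+\varphi(u)-\varphi(v)\le0\qquad\forall v\in D.
$$

*In particular, taking $D=C$ and $\varphi=0$, the game* (P) *has a variational equilibrium.*

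*Proof.* The sets $\{u\in D\mid f(u,v)\le0\}$, $v\in D$, are weakly sequentially compact, hence weakly compact. If their intersection is empty, then this is already so for finitely many of them, indexed by $v^1,\dots,v^m$. The continuous weights $w_j(u):=\max(f(u,v^j),0)$ then have a positive sum on $D$. The map $u\mapsto\sum_jw_j(u)v^j/\sum_jw_j(u)$ has a fixed point $u$ in $\operatorname{conv}\{v^1,\dots,v^m\}$. Concavity of $f(u,\cdot)$ yields the contradiction

$$
0=f(u,u)\ge\frac{\sum_jw_j(u)f(u,v^j)}{\sum_jw_j(u)}=\frac{\sum_jw_j(u)^2}{\sum_jw_j(u)}>0.\qquad\square
$$

### 3.2. The first-order system

From now on, $J_i^1$ and $J_i^2$ are Gâteaux differentiable. The first-order system $(\widehat{\rm OS})$ of [7] for a tuple $(u,y,p,\lambda,\mu)\in U\times Y\times(W^*)^N\times U^*\times X^*$ consists of the following relations, for $i=1,\dots,N$:

$$
y=Su,\qquad p_i=-A^{-*}\big((J_i^1)'(y)+\mu\big),\qquad \lambda_i=B_i^*p_i-(J_i^2)'(u_i),\tag{2}
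$$

$$
\lambda_i\in\mathcal N_{U^i_{\rm ad}}(u_i),\tag{3}
$$

$$
\mu\in\mathcal N_K(y).\tag{4}
$$

Note that (2) merely expresses $(y,p,\lambda)$ in terms of $(u,\mu)$.

LEMMA 3.3. *Suppose that $u\in U_{\rm ad}$ and that* (2) *holds. Then* (3) *holds for all $i$ if and only if*

$$
\Psi(u,v)+\langle\mu,Su-Sv\rangle\le0\qquad\forall v\in U_{\rm ad}.\tag{5}
$$

*Proof.* Inequality (5) says that $u$ minimizes the convex function $v\mapsto\langle\mu,Sv\rangle-\Psi(u,v)$ over $U_{\rm ad}$. By (1) and (2), the derivative of this function at $v=u$ has the components

$$
B_i^*A^{-*}\big(\mu+(J_i^1)'(y)\big)+(J_i^2)'(u_i)=-\lambda_i .
$$

So (3) is Fermat's rule for this convex problem, which is necessary and sufficient. $\square$

## 4. Approximating variational equilibria

### 4.1. The penalized games

We add the following hypotheses, all of which follow from [7, Assumption 4.1].

*Assumption 4.1.*

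1. The derivatives $(J_i^1)'$ and $(J_i^2)'$ are bounded on bounded sets.
2. These derivatives map weakly convergent sequences to sequences converging weakly to the derivative at the limit.
3. $\beta:X\to[0,\infty)$ is convex, continuous, and Gâteaux differentiable, with $\beta^{-1}(0)=K$.

For $\gamma>0$, the penalized game is obtained by deleting the constraint $y\in K$ and adding $\gamma\beta(y)$ to every objective. Its first-order system $({\rm OS}_\gamma)$ consists of (2), (3), and

$$
\mu=\gamma\beta'(y).\tag{6}
$$

DEFINITION 4.2. *A* primal-dual path *is a family $(u^\gamma,y^\gamma,p^\gamma,\lambda^\gamma,\mu^\gamma)_{\gamma>0}$ whose member with index $\gamma$ solves $({\rm OS}_\gamma)$.*

Such paths exist. Indeed, Theorem 3.2 with $D=U_{\rm ad}$ and $\varphi=\gamma\beta\circ S$ provides a point $u$ that minimizes $v\mapsto\gamma\beta(Sv)-\Psi(u,v)$ over $U_{\rm ad}$. If $(y,p,\lambda,\mu)$ is defined by (2) and (6), then Fermat's rule for this problem is (3).

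As in [7], the *Slater condition* is the requirement that

$$
0\in\operatorname{int}\big(S(U_{\rm ad})-K\big)\quad\text{in }X.
$$

### 4.2. Bounds and limits along the path

LEMMA 4.3. *Under Assumptions 2.1 and 4.1, every solution of $({\rm OS}_\gamma)$ satisfies*

$$
\boxed{\ \Psi(u,v)+\langle\mu,z-Sv\rangle+\gamma\beta(Su)\le0\qquad\forall v\in U_{\rm ad},\ z\in K.\ }\tag{7}
$$

*If the Slater condition holds, then there are constants $\varepsilon,M>0$, independent of $\gamma$ and of the solution, such that*

$$
\varepsilon\|\mu\|_{X^*}+\gamma\beta(Su)\le M,\tag{8}
$$

*and the solutions of $({\rm OS}_\gamma)$ are bounded uniformly in $\gamma>0$.*

*Proof.* By (6) and convexity of $\beta$, we have $\gamma\beta(Su)+\langle\mu,z-Su\rangle\le\gamma\beta(z)=0$ for $z\in K$. Adding (5) gives (7).

By Assumption 4.1.1 and the mean value theorem, $|\Psi|\le M$ on $U_{\rm ad}\times U_{\rm ad}$ for some $M>0$. Under the Slater condition, the vectors $z-Sv$ in (7) cover a closed ball of some radius $\varepsilon>0$ about the origin of $X$. Taking the supremum over this ball gives (8). Thus $\mu$ is bounded, as is $u\in U_{\rm ad}$, and (2) bounds $y$, $p$, and $\lambda$. $\square$

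We now reach the main result.

THEOREM 4.4 (convergence of primal-dual paths). *Let Assumptions 2.1 and 4.1 and the Slater condition hold, and fix a primal-dual path. Every sequence of parameters tending to infinity has a subsequence $(\gamma_n)$ along which*

$$
u^{\gamma_n}\rightharpoonup u^*,\quad y^{\gamma_n}\rightharpoonup y^*,\quad p^{\gamma_n}\rightharpoonup p^*,\quad\lambda^{\gamma_n}\rightharpoonup\lambda^*,\quad\mu^{\gamma_n}\overset{*}{\rightharpoonup}\mu^*
$$

*in $U$, $Y$, $(W^*)^N$, $U^*$, and $X^*$, respectively. The limit solves $(\widehat{\rm OS})$, and $u^*$ is a variational equilibrium of* (P).

*Proof.* By Lemma 4.3, we can choose the subsequence so that $u^{\gamma_n}\rightharpoonup u^*\in U_{\rm ad}$ and $\mu^{\gamma_n}\overset{*}{\rightharpoonup}\mu^*$. Since $Y$ is reflexive, the restrictions of $\mu^{\gamma_n}$ converge weakly in $Y^*$. By Assumption 4.1.2, the formulas in (2) then show that $y^{\gamma_n}$, $p^{\gamma_n}$, and $\lambda^{\gamma_n}$ converge weakly and that the limits satisfy (2).

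The function $\beta\circ S$ is convex and continuous, so (8) yields $\beta(Su^*)\le\liminf_nM/\gamma_n=0$. Hence $u^*\in C$. Now drop the nonnegative last term in (7) and let $n\to\infty$ with $v$ and $z$ fixed. Weak lower semicontinuity of $\Psi(\cdot,v)$ gives

$$
\Psi(u^*,v)+\langle\mu^*,z-Sv\rangle\le0\qquad\forall v\in U_{\rm ad},\ z\in K.\tag{9}
$$

It remains to make three substitutions in (9).

- Taking $v=u^*$ gives (4).
- Taking $z=Su^*$ gives (5), and hence (3) by Lemma 3.3.
- Taking $v\in C$ and $z=Sv$ gives $\Psi(u^*,v)\le0$, so $u^*$ is a variational equilibrium. $\square$

### 4.3. Comparison with the original argument

Lemma 4.3 and Theorem 4.4 contain the statements with the same numbers in [7]. The steps of the two proofs correspond as follows.

| Claim | Argument in [7] | Argument here |
|---|---|---|
| $\mu^\gamma$ is bounded | Estimate through $p^\gamma$ and $\lambda^\gamma$, tested at a control with state in $\operatorname{int}K$ | Supremum over a ball in (7) |
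| $y^*\in K$ | A second estimate and compactness of $S$ | The same supremum |
| Relation (3) | Norm convergence of $B_i^*p_i^\gamma$, from compactness, and a $\limsup$ hypothesis on $(J_i^2)'$ | $z=Su^*$ in (9) |
| Relation (4) | Monotonicity of $\beta'$ and compactness of $S$ | $v=u^*$ in (9) |
| $u^*$ is an equilibrium | The characterization [7, Theorem 3.7], proved by subdifferential calculus | $z=Sv$ in (9) |

Several hypotheses of [7] were consequently never used:

- compactness of $S:U\to X$;
- nonemptiness of $\operatorname{int}K$;
- separability of $U_i$ and strict convexity of $J_i^2$;
- the $\limsup$ condition in [7, Assumption 4.1.4].

In addition, weak continuity of $(J_i^1)'$ suffices in place of complete continuity.

*Remark 4.5.* In [7, Assumption 2.1.3], bounded subsets of $X^*$ are required to be weak-∗ relatively compact. The proof there uses this in the sequential sense, which is our Assumption 2.1.2 and holds for separable or reflexive $X$. The following example shows that the sequential reading is needed.

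Let $N=1$, $U=Y=W=\mathbb R$, $A=B=\mathrm{id}$, $U_{\rm ad}=[-1,1]$, $J^1=0$, and $J^2(u)=\frac12(u-1)^2$. Embed $Y$ into $X=\ell^\infty$ as the constant sequences, let $K$ be the nonpositive cone, and put

$$
\beta(x):=\sum_{k\ge1}2^{-k}\max(x_k,0)^{1+1/k}.
$$

By dominated convergence, $\beta$ is continuously differentiable with derivative in $\ell^1$. The Slater condition and all hypotheses of [7] other than sequential compactness hold.

The solution $u^\gamma$ minimizes $J^2+\gamma\beta\circ S$ over $[-1,1]$ and lies in $(0,1)$. Comparison with $u=0$ gives $\gamma(u^\gamma)^2\le1$, so $u^\gamma\to0$. Moreover,

$$
\mu^\gamma_k=\gamma2^{-k}\big(1+\tfrac1k\big)(u^\gamma)^{1/k},\qquad\sum_k\mu_k^\gamma=1-u^\gamma\to1.
$$

For fixed $k$, we have $\mu_k^\gamma/\mu_{k+1}^\gamma\to0$ and $\mu_{k+1}^\gamma\le1$, whence $\mu_k^\gamma\to0$. If $\mu^{\gamma_n}$ converged weak-∗ in $(\ell^\infty)^*$ for some $\gamma_n\to\infty$, it would be weakly Cauchy in $\ell^1$. By Schur's theorem [2], such sequences converge in norm; see also [3] for the classical weak compactness theory. The limit would have all coordinates equal to zero and sum equal to one, which is impossible.
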